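# On Laplacian Eigenmaps, Boundary Corrections and Isometric Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian Eigenmaps cannot recover isometric coordinates because it imposes a Neumann boundary condition. We determine how far this can be remedied by a symmetric, local change of the graph Laplacian within a few bandwidths $h$ of the boundary. In dimension at least two, we give a correction, computed from local data, whose bottom eigenvectors converge to the isometric coordinates on random samples, including on manifolds with holes. Its limit is the Laplacian with a nonlocal boundary condition, and no successful correction has a larger limiting eigenvalue at any index. On curves, no correction succeeds. We also show that recovery with error $\varepsilon$ requires a correction larger than the graph Laplacian by a factor of order $\min(\varepsilon^{-2},h^{-3})$. For the continuum operator this order is attained at every $\varepsilon$.

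## 1 Introduction

A basic test of a manifold learning method is whether it can unroll a flat manifold, such as a Swiss roll with a hole. Local Tangent Space Alignment (LTSA) (Zhang & Zha, 2004) passes this test, while Laplacian Eigenmaps (Belkin & Niyogi, 2003) distorts the result. Ting & Jordan (2018) locate the cause at the boundary. Isometric coordinates are harmonic, but they violate the Neumann condition that a graph Laplacian imposes.

This suggests keeping the graph Laplacian in the interior and changing only its boundary behavior. The classification of Ting and Jordan contains no such method. Its methods that admit linear functions are nonsymmetric or of fourth order, and its symmetric second-order alternative, the Coefficient Laplacian, has uninformative eigenvectors. We show that a boundary correction exists, find the best spectrum it can have, and determine how large it must be. Table 1 summarizes the results.

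| Question | Answer | Theorem |
|---|---|---|
| Recovery of a global chart, dimension $m\ge2$ | Possible from local data | 1 |
| Best limiting eigenvalues | Those of the rigid rim Laplacian | 1, 2 |
| Recovery for $m=1$ | Impossible | 2 |
| Recovery of coordinates that are only locally injective | Can be impossible | 2 |
| Relative size of a correction with error $\varepsilon$ | Order $\min(\varepsilon^{-2},h^{-3})$ | 3, 4 |

*Table 1: What symmetric, local boundary corrections can achieve. The lower bound in the last row holds for samples and in the continuum. The matching upper bound is for the continuum.*

The boundary bias of graph Laplacians is well understood (Coifman & Lafon, 2006; Belkin et al., 2012). Existing modifications impose classical conditions such as Dirichlet or Robin (Vaughn et al., 2019; Peoples & Harlim, 2021; Calder et al., 2022), which do not have the affine functions as a null space. Local linear regression and LLE change the boundary behavior through nonsymmetric weights (Cheng & Wu, 2013; Lyons, 2025). Stein et al. (2018) obtain an affine null space from a fourth-order energy on the whole domain, and Ting & Jordan (2020) reduce boundary bias by a regression after the eigenproblem. The closest construction we know is that of Mullen et al. (2008), who subtract a boundary area term from the Dirichlet energy on a mesh. In the continuum, that energy vanishes on all conformal maps. We know of no earlier lower bound on the size of a boundary correction.

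Two observations drive the analysis. First, subtracting the boundary bias makes affine functions stationary but destroys positivity. Stiffening the boundary restores positivity, because a closed hypersurface, unlike an endpoint, determines an affine function from its values. Second, a nonnegative operator that equals the Laplacian in the interior must give a quadratic function positive energy. If the operator also annihilates affine functions, that energy is a fourth moment of its entries, and only the boundary layer can supply it.

The mechanical analogue is a stretched membrane whose rim must resist buckling. We borrow this picture from stress matrices in rigidity theory (Connelly, 1982) and from soap films with elastic boundaries (Giomi & Mahadevan, 2012).

## 2 Preliminaries

### 2.1 Assumptions

Let $\Omega\subset\mathbb R^m$ be bounded, open and connected, with smooth boundary and volume one. The manifold is the image of a smooth isometric embedding $\Phi:\overline\Omega\to\mathbb R^d$. Write $u_1,\dots,u_m$ for the coordinates on $\Omega$, put $u_0=1$, and let $\mathcal A$ be the span of $u_0,\dots,u_m$. The boundary components are $\Gamma_k$, the outward normal is $\eta$, and $\rho(x)=\operatorname{dist}(x,\partial\Omega)$.

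We treat two models together.

- In the **sample model**, $\mu$ is the empirical measure of independent uniform points $x_1,\dots,x_n\in\Omega$. Only $X_i=\Phi(x_i)$ is observed. We assume $h\to0$ and $nh^m/\log n\to\infty$. Statements hold almost surely.
- In the **continuum model**, $\mu$ is Lebesgue measure, $\Phi$ is the identity, and $h\to0$. This is the flat case of the setting analyzed by Ting and Jordan.

Inner products and unmarked norms are those of $L^2(\mu)$, and $\|f\|_U=\|f1_U\|$. Constants $c,C>0$ do not depend on $h$ or $n$, and estimates are asserted for small $h$.

The graph Laplacian is

$$L_0f(x)=\int w(x,y)\,(f(x)-f(y))\,d\mu(y),\qquad w(x,y)=\frac{c_m}{h^{m+2}}\,1\{|\Phi(x)-\Phi(y)|\le h\},$$

where $c_m=2(m+2)/\omega_m$ and $\omega_m$ is the volume of the unit ball. Its norm has order $h^{-2}$. Put $\mathcal E(f,g)=\langle f,L_0g\rangle$ and $\mathcal E(f)=\mathcal E(f,f)$.

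### 2.2 Boundary corrections

Fix $R\ge21$. A *boundary correction* is a bounded self-adjoint operator $K$, depending on $h$, with two properties:

1. $K=1_UK1_U$ for a set $U\subset\{\rho\le Rh\}$.
2. $\langle f,Kg\rangle=0$ whenever the supports of $f$ and $g$ are more than $Rh$ apart.

Its entries may have either sign and may depend on all the data and on the true chart. Its *cost* is $\kappa=h^2\|K\|$, which measures its size relative to $L_0$.

Let $L=L_0+K$ have min–max values $\lambda_1\le\lambda_2\le\cdots$. We say that $K$ *recovers the chart* if $\lambda_1,\dots,\lambda_{m+1}$ have orthonormal eigenvectors and the orthogonal projection $P$ onto their span satisfies

$$\varepsilon:=\max_{0\le a\le m}\|Pu_a-u_a\|\to0.$$

We call $\varepsilon$ the *error*.

## 3 A Laplacian with an affine null space

### 3.1 The rigid rim boundary condition

Let $\mathcal D$ consist of the smooth functions on $\overline\Omega$ that equal an affine function $p_k$ near each $\Gamma_k$. Define

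$$q(f)=-\int_\Omega f\Delta f,\qquad \nu_j=\inf_{\substack{F\subset\mathcal D\\ \dim F=j}}\ \sup_{f\in F\setminus\{0\}}\frac{q(f)}{\int f^2}.$$

Suppose $m\ge2$. Each $\Gamma_k$ bounds one component $H_k$ of $\mathbb R^m\setminus\overline\Omega$. Let $H_0$ be the unbounded component, and let $\widehat\Omega=\mathbb R^m\setminus\overline{H_0}$ be the domain with its holes filled. Put $V_0=|\widehat\Omega|$ and $V_k=-|H_k|$ for $k\ge1$.

The divergence theorem gives $\int_{\Gamma_k}\ell\,\partial_\eta\ell=V_k|\nabla\ell|^2$ for affine $\ell$. If $\hat f$ extends $f$ by $p_k$ in each hole, then

$$q(f)=\int_\Omega|\nabla f|^2-\sum_kV_k|\nabla p_k|^2=\int_{\widehat\Omega}|\nabla(\hat f-p_0)|^2. \tag{1}$$

The second equality holds because $\hat f-p_0$ vanishes on $\partial\widehat\Omega$.

Formula (1) extends $q$ to the $H^1$ closure of $\mathcal D$,

$$\mathcal V=\{f\in H^1(\Omega): f\text{ has an affine trace }p_k\text{ on each }\Gamma_k\}.$$

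The trace determines $p_k$, since $\Gamma_k$ lies in no hyperplane. By the trace inequality $\int_{\partial\Omega}f^2\le C\|f\|_{L^2}\|f\|_{H^1}$, the form $q(f)+C\int f^2$ is equivalent to the squared $H^1$ norm. The $\nu_j$ are therefore the eigenvalues of $-\Delta$ under the condition

$$f=p_k\ \text{ on }\Gamma_k,\qquad \int_{\Gamma_k}\ell\,\partial_\eta(f-p_k)=0\quad\text{for all }\ell\in\mathcal A.$$

We call this operator the *rigid rim Laplacian*. By (1), it is nonnegative and its null space is exactly $\mathcal A$. If $f\perp\mathcal A$, then $\int_\Omega f^2\le\int_{\widehat\Omega}(\hat f-p_0)^2$. Hence its gap $\nu_{m+2}$ is at least the first Dirichlet eigenvalue of $\widehat\Omega$.

### 3.2 Construction from local data

Although this boundary condition is nonlocal, a local rule produces it.

1. Mark a point if its degree in the $h$-graph is below $3/4$ of the largest degree within distance $3h$. Let $\mathcal C$ be the set of points within $2h$ of a marked point.
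2. For $i\in\mathcal C$, let $\mathcal N_i=\{j\in\mathcal C:|X_j-X_i|\le10h\}$. Let the columns of $E_i$ be the top $m$ right singular vectors of the matrix with rows $X_j-X_i$, $j\in\mathcal N_i$. Put $z_{ij}=E_i^T(X_j-X_i)$ for all $j$.
3. Given $f$, fit $f_j\approx a_i+g_i\cdot z_{ij}$ by least squares on $\mathcal N_i$. Let $r_i^2$ be the mean squared residual.
4. Put $b_i=-n^{-1}\sum_jw(x_i,x_j)z_{ij}$, and define the symmetric matrix $K$ by

$$\langle f,Kf\rangle=\frac1n\sum_{i\in\mathcal C}\Big(\frac M{h^5}\,r_i^2-a_i\,b_i\cdot g_i\Big). \tag{2}$$

All distances in this rule are ambient distances. The first term is the LTSA penalty restricted to the boundary layer. The second subtracts an estimate of the boundary bias.

**Theorem 1.** *Consider the sample model with $m\ge2$. Let $M\to\infty$ arbitrarily slowly, with $Mh^2\to0$. Then (2) is a boundary correction of cost $O(Mh^{-3})$, and $\lambda_j\to\nu_j$ for every $j$. Along subsequences, its eigenvectors converge in $L^2$ to eigenfunctions of the rigid rim Laplacian. In particular, it recovers the chart.*

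The penalty forces neighboring affine fits to agree, so a Poincaré inequality along $\Gamma_k$ makes them converge to one affine function. The bias term then converges to the boundary term in (1). Appendices A–C give the proof.

## 4 Limits of boundary correction

### 4.1 The best possible spectrum

The limit in Theorem 1 is optimal at every index.

**Theorem 2.** *In either model and any dimension, suppose that a boundary correction of any cost recovers the chart. Then $\lambda_1,\dots,\lambda_{m+1}\to0$, and $\limsup\lambda_j\le\nu_j$ for every $j$. In particular, $q\ge0$ on $\mathcal D$.*

The proof, in Appendix D, uses test functions that agree near each boundary component with a combination of the bottom eigenvectors. Their limiting energy can be computed without knowing $K$.

### 4.2 Manifolds that admit no correction

When $m=1$, every positive, convex, nonaffine $f\in\mathcal D$ has $q(f)<0$. Thus *no boundary correction recovers arc length on a curve*.

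Theorem 2 also holds in the sample model on a compact flat manifold whose isometric coordinates $u_1,\dots,u_m$ are only locally injective. Its proof is unchanged, with distances measured in the manifold. The following example shows that Theorem 1 needs a global chart.

Take two copies of the disk of radius $2$ and glue them crosswise along the segment from $(-1,0)$ to $(1,0)$. Remove the points within distance $r$ of the two branch points. The result is a smooth flat surface, which embeds isometrically in Euclidean space by Nash's theorem.

Let $\varphi\ge0$ be smooth and supported in $B(0,1/2)$, with $\varphi(0)>0$. On the two sheets put

$$f=\pm\big(u_2+s\operatorname{sgn}(u_2)\varphi\big).$$

This function is Lipschitz across the gluing. Before the removal, its Dirichlet integral is

$$8\pi-8s\int\varphi(u_1,0)\,du_1+O(s^2),$$

while the outer circles contribute $\int f\partial_\eta f=8\pi$. Fix a small $s>0$.

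Cutting $f$ off between distances $2r$ and $3r$ from the branch points changes its Dirichlet integral by $O(r^2)$, because $|f|\le3r$ there. For small $r$, smoothing along the segment then gives $f\in\mathcal D$ with $q(f)<0$. Rescaling to unit area preserves this sign. No boundary correction recovers the coordinates of this surface.

### 4.3 The cost of recovery

We prove a lower bound that discounts Lipschitz distortions of the output. Let $e_0,e_1$ be any $1$-Lipschitz functions, depending on $h$, that tend to zero uniformly. Put

$$\tau=\max_{a=0,1}\|Pu_a-u_a-e_a\|_U.$$

The boundary layer has mass of order $h$. So $\tau=O(h^{3/2})$ says that the output there is within root mean square distance $O(h)$ of a Lipschitz function.

**Theorem 3.** *In either model, every boundary correction that recovers the chart satisfies*

$$\liminf\ \kappa\,(\tau^2+h^3)\ge c>0.$$

*In particular, taking $e_0=e_1=0$, its cost is at least a constant times $\min(\varepsilon^{-2},h^{-3})$.*

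To see the exponent, suppose that $L\succeq0$ annihilates $1$ and $u_1$ exactly. Expanding a fourth power gives

$$\frac1n\sum_{i,j}L_{ij}\big(u_1(x_i)-u_1(x_j)\big)^4=6\langle u_1^2,Lu_1^2\rangle.$$

Positivity and $\Delta u_1^2=2$ keep the right side away from zero. On the left, $L_0$ contributes $O(h^2)$ and $K$ contributes $O(h^5\|K\|)$. Appendix E proves the general case.

## 5 Alternate constructions

The lower bound cannot be improved.

**Theorem 4.**

*(a) Consider the continuum model with $m\ge2$. For all small $h$ and every $\varepsilon\in[0,1]$, there is a boundary correction with*

$$L\succeq0,\qquad \dim\ker L=m+1,\qquad \lambda_{m+2}\ge c,\qquad \kappa\le C\min(\varepsilon^{-2},h^{-3}),$$

*and with error at most $\varepsilon$. The constants do not depend on $\varepsilon$. For $\varepsilon=0$, the null space is exactly $\mathcal A$.*

*(b) In the sample model with $m=2$, the correction of Theorem 1 has $\tau=O(h^{3/2})$ for suitable $e_0,e_1$. Among corrections with this property, its cost is optimal up to a factor $O(M)$.*

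For (a), we cancel the antisymmetric part of the boundary bias by a flow along the boundary. Reading a slope from function values in a cell of width $h$ leads to cost $h^{-3}$. If an error is allowed, the slope can instead be stored in an oscillating component of the eigenvector, which gives cost $\varepsilon^{-2}$. Appendix F contains the details.

## 6 Discussion

The Neumann obstruction of Ting and Jordan can be removed in dimension at least two without changing the interior operator or giving up symmetry and locality. The price is conditioning. By Theorems 2 and 3, a correction that recovers the chart with $\tau=O(h^{3/2})$ has relative eigengap $\lambda_{m+2}/\|L\|=O(h^5)$. This is one power of $h$ smaller than the fourth-order scaling of LTSA.

Some questions remain. The corrections in Theorem 4(a) use the true chart, so they establish sharpness but are not algorithms. The rule (2) is an algorithm, but its matrix is only shown to be nonnegative up to $o(1)$, and we give no convergence rate. We have not determined the best tradeoff between error and cost for rules that use only local data.

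# Appendices

## A Estimates for the graph Laplacian

The facts in this appendix are standard. The variational approach follows García Trillos & Slepčev (2018).

In the sample model, choose $\theta\to0$ so slowly that $n(\theta h)^m/\log n\to\infty$. Partition $\Omega$ into pieces of diameter $O(\theta h)$ and volume at least $c(\theta h)^m$. By the Chernoff bound and Borel–Cantelli, each piece has $\mu$-mass $1+o(1)$ times its volume, uniformly and almost surely. Dividing each piece equally among its sample points gives a map $T:\Omega\to\{x_1,\dots,x_n\}$ with

$$\sup_x|T(x)-x|=o(h),\qquad |T^{-1}(x_i)|=(1+o(1))/n.$$

This is our only use of probability. In the continuum model, let $T$ be the identity.

For a function $f$ depending on $h$, the notation $f\to f_*$ means $f\circ T\to f_*$ in $L^2(\Omega)$. At distances $O(h)$, ambient and chart distances agree up to a factor $1+O(h)$. For $\ell\in\mathcal A$, we write $|\ell|$ for the Euclidean norm of its coefficients. Let $G_k=\{x\in\Omega:\operatorname{dist}(x,\Gamma_k)<h\}$.

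**Lemma 1.**

*(a) If $\|f\|$ and $\mathcal E(f)$ are bounded, a subsequence converges. If $f\to f_*$ with $\mathcal E(f)$ bounded, then $f_*\in H^1$, $\liminf\mathcal E(f)\ge\int|\nabla f_*|^2$, and $\mathcal E(f,\varphi)\to\int\nabla f_*\cdot\nabla\varphi$ for $\varphi\in C^\infty(\overline\Omega)$.*

*(b) For every $f$, $\ h^{-1}\|f\|_{G_k}^2\le C(\|f\|^2+\|f\|\mathcal E(f)^{1/2})$.*

*(c) Suppose $f\to f_*$ with $\mathcal E(f)$ bounded, and $h^{-1}\|f-\ell\|_{G_k}^2\to0$ for a fixed $\ell\in\mathcal A$. Then $f_*=\ell$ on $\Gamma_k$.*

*(d) For $\ell\in\mathcal A$, $\ |L_0\ell(x)|\le C|\ell|/h$. If $m\ge2$ and $G_k\subset G\subset\{\operatorname{dist}(\cdot,\Gamma_k)\le4h\}$ up to $\mu$-null sets, then*

$$\int_G\ell\,L_0\ell\,d\mu=V_k|\nabla\ell|^2+o(1)|\ell|^2.$$

*Proof.* Take a partition of unity $\psi_j$ subordinate to balls of radius $h/10$ centered in $\overline\Omega$, with bounded overlap and $|\nabla\psi_j|\le C/h$. Let $\bar f_j$ be the $\mu$-mean of $f$ on the $j$th ball, and put $\Lambda f=\sum_j\psi_j\bar f_j$. For $x$ in that ball, Jensen's inequality gives

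$$|f(Tx)-\bar f_j|^2\le Ch^2\int w(Tx,y)\,(f(Tx)-f(y))^2\,d\mu(y).$$

Since $\sum_j\nabla\psi_j=0$, it follows that

$$\|\nabla\Lambda f\|_{L^2}^2+h^{-2}\|\Lambda f-f\circ T\|_{L^2}^2\le C\mathcal E(f). \tag{3}$$

Rellich's theorem gives the compactness in (a) and shows that $f_*\in H^1$.

For $\Omega'\Subset\Omega$ and $s<1$, consider $D(x,z)=(f(T(x+hz))-f(Tx))/h$ on $\Omega'\times B(0,s)$. It satisfies $\frac{c_m}2\iint D^2\le(1+o(1))\mathcal E(f)$ and converges in distributions to $z\cdot\nabla f_*(x)$. Weak lower semicontinuity, followed by $\Omega'\uparrow\Omega$ and $s\uparrow1$, gives the lower bound in (a).

Taylor's formula gives $\mathcal E(\varphi)\to\int|\nabla\varphi|^2$. Applying the lower bound to $f+a\varphi$ and letting $a\to\pm\infty$ completes (a).

Integration along normals gives, for $g\in H^1$,

$$\frac1h\int_{\rho<2h}g^2\le C\|g\|_{L^2}\|g\|_{H^1},\qquad \int_{\Gamma_k}g^2\le\frac Ch\int_{\operatorname{dist}(\cdot,\Gamma_k)<h/2}g^2+Ch\|\nabla g\|_{L^2}^2.$$

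For (b), use the first inequality with $g=\Lambda f$, together with (3) and $h\mathcal E(f)^{1/2}\le C\|f\|$. For (c), use the second with $g=\Lambda f-\ell$, together with (3) and weak continuity of the trace.

The first bound in (d) is immediate. For the second, approximate the boundary by its tangent plane at the point nearest to $x$. Uniformly for $\rho(x)\le4h$,

$$hL_0\ell(x)=\sigma(\rho(x)/h)\,\partial_\eta\ell+o(1)|\ell|,\qquad \sigma(s)=c_m\int_{|z|<1,\ z_1>s}z_1\,dz.$$

The continuous function $\sigma$ vanishes for $s\ge1$, and $\int_0^1\sigma=1$. Integrating over $G$ gives $\int_{\Gamma_k}\ell\,\partial_\eta\ell+o(1)|\ell|^2$. ∎

## B Rigidity of the boundary layer

Let $m\ge2$. Choose a maximal $h$-separated set $\{s_\alpha\}\subset\partial\Omega$, and let $I_k$ index its points on $\Gamma_k$. Then $|I_k|\asymp h^{1-m}$. Partition $\{\rho<h\}$ into cells $S_\alpha$ according to the nearest $s_\alpha$. We have

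$$\Omega\cap B(s_\alpha,h/2)\subset S_\alpha\subset B(s_\alpha,2h).$$

Each cell contains a ball of radius $ch$. Hence, for $\ell\in\mathcal A$,

$$h|\ell|+\sup_{x\in B(s_\alpha,30h)}|\ell(x)|\le Ch^{-m/2}\|\ell\|_{S_\alpha}. \tag{4}$$

Write $\alpha\sim\beta$ when $0<|s_\alpha-s_\beta|\le4h$. Sums over $\alpha\sim\beta$ are over ordered pairs. For $p=1,2$ and numbers $a_\alpha$ with mean $\bar a$ on $I_k$,

$$\sum_{\alpha\in I_k}|a_\alpha-\bar a|^p\le Ch^{-p}\sum_{\alpha\sim\beta\in I_k}|a_\alpha-a_\beta|^p. \tag{5}$$

This is the Poincaré inequality on the connected closed manifold $\Gamma_k$, applied after interpolation by a partition of unity subordinate to the balls $B(s_\alpha,2h)$.

For a function $f$ and a family of affine functions $\ell_\alpha$, define

$$N^2=h^{m-1}\sum_\alpha|\ell_\alpha|^2,\qquad W=h^{-1}\sum_\alpha\|f-\ell_\alpha\|_{S_\alpha}^2+h^{m-3}\sum_{\alpha\sim\beta}|\ell_\alpha-\ell_\beta|^2.$$

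Let $\bar\ell_k$ be the mean of $\ell_\alpha$ over $I_k$. Then $|\bar\ell_k|\le CN$, and (5) gives

$$h^{m-1}\sum_{\alpha\in I_k}|\ell_\alpha-\bar\ell_k|^2+h^{-1}\|f-\bar\ell_k\|_{G_k}^2\le CW. \tag{6}$$

**Lemma 2.** *Let $h\to0$ and $M\to\infty$. Suppose that $\|f\|$ is bounded, and that numbers $Q$, bounded above, satisfy*

$$Q\ge\mathcal E(f)+cMW-\sum_kV_k|\nabla\bar\ell_k|^2-o(1)N^2. \tag{7}$$

*Then $N$ is bounded and $W\to0$. Along a subsequence, $f\to f_*\in\mathcal V$, each $\bar\ell_k$ converges to the affine trace of $f_*$ on $\Gamma_k$, and $\liminf Q\ge q(f_*)$.*

*Proof.* For $\ell\in\mathcal A$ we have $h^{-1}\|\ell\|_{G_k}^2\to\int_{\Gamma_k}\ell^2$. The limit is positive definite on $\mathcal A$, because $\Gamma_k$ lies in no hyperplane. By (6) and Lemma 1(b),

$$N^2\le C\big(W+\|f\|^2+\|f\|\mathcal E(f)^{1/2}\big).$$

The subtracted terms in (7) are at most $CN^2$. Therefore

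$$Q\ge\tfrac12\mathcal E(f)+(cM-C)W-C\|f\|^2.$$

Thus $\mathcal E(f)$ and $N$ are bounded, and $W\to0$. Pass to a subsequence along which $f$ and all $\bar\ell_k$ converge. Inequality (6) and Lemma 1(c) identify the traces. Finally, (7), Lemma 1(a) and (1) give $\liminf Q\ge q(f_*)$. ∎

## C Convergence of the corrected Laplacian

*Proof of Theorem 1.*

**The boundary layer.** All degrees are at most $(1+o(1))n\omega_mh^m$, and points with $\rho\ge h$ attain this asymptotic value. So marked points have $\rho<h$. Every boundary point is within $o(h)$ of a sample point with asymptotically half that degree, and this point is marked. Hence, on the sample,

$$\{\rho<h\}\subset\mathcal C\subset\{\rho\le4h\}.$$

For $i\in\mathcal C$, let $s_{\alpha(i)}$ be the nearest net point and $\Gamma_{k(i)}$ its component. Then $|x_i-s_{\alpha(i)}|\le5h$, so $\mathcal N_i$ contains the sample points of $S_{\alpha(i)}$. If $x_i\in S_\alpha$, it also contains those of every $S_\beta$ with $\beta\sim\alpha$. In particular, $|\mathcal N_i|\asymp nh^m$.

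**Local coordinates.** The second moment matrix of $X_j-X_i$ on $\mathcal N_i$ is $D\Phi(x_i)\Sigma_iD\Phi(x_i)^T+O(h^3)$, with $\Sigma_i\succeq ch^2I$. By the Davis–Kahan theorem, the range of $E_i$ is within angle $O(h)$ of the tangent space. Second derivatives of $\Phi$ are normal to the manifold, because $D\Phi^TD\Phi=I$. So for $|X_j-X_i|\le10h$,

$$z_{ij}=O_i(x_j-x_i)+O(h^3),\qquad O_i=E_i^TD\Phi(x_i),\qquad O_i^TO_i=I+O(h). \tag{8}$$

By (4) and (8), $r_i^2+a_i^2+h^2|g_i|^2$ is at most $C$ times the mean of $f^2$ on $\mathcal N_i$. Also $|b_i|\le C/h$. Thus $\|K\|\le CMh^{-5}$, and $K$ is a boundary correction with $U=\mathcal C$.

**The penalty.** Let $\ell_\alpha$ be the least squares affine fit to $f$ on $S_\alpha$ in the true coordinates. Put $\hat\ell_i(x)=a_i+g_i\cdot O_i(x-x_i)$, and let $\tilde r_i^2$ be the mean of $(f-\hat\ell_i)^2$ on $\mathcal N_i$. Whenever $\mathcal N_i$ contains the sample points of $S_\alpha$, (4) gives

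$$h^{-m/2}\|f-\ell_\alpha\|_{S_\alpha}+h|\hat\ell_i-\ell_\alpha|+\sup_{x\in B(x_i,11h)}|\hat\ell_i(x)-\ell_\alpha(x)|\le C\tilde r_i. \tag{9}$$

By (8), $\tilde r_i\le r_i+Ch^3|\hat\ell_i|$. Together with (9), this gives $\tilde r_i\le C(r_i+h^3|\ell_{\alpha(i)}|)$. Define

$$A=\frac1{nh^5}\sum_{i\in\mathcal C}r_i^2,\qquad \tilde A=\frac1{nh^5}\sum_{i\in\mathcal C}\tilde r_i^2.$$

Then

$$\tilde A\le C(A+h^2N^2),\qquad W\le C\tilde A,\qquad \frac1{nh}\sum_{i\in\mathcal C}|\hat\ell_i-\bar\ell_{k(i)}|^2\le C\tilde A. \tag{10}$$

The first bound follows by summing the estimate for $\tilde r_i$. For the second, apply (9) to $\alpha$ and its neighbors and average over $x_i\in S_\alpha$. The third follows from (6) and (9).

**The bias term.** By (8),

$$a_i\,b_i\cdot g_i=\hat\ell_i(x_i)\,L_0\hat\ell_i(x_i)+O(h)|\hat\ell_i|^2.$$

The quadratic form $\ell\mapsto\ell(x_i)L_0\ell(x_i)$ has norm $O(1/h)$. Replace $\hat\ell_i$ by $\bar\ell_{k(i)}$ using (10), and apply Lemma 1(d). This gives

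$$\langle f,Lf\rangle=\mathcal E(f)+MA-\sum_kV_k|\nabla\bar\ell_k|^2+O(N\tilde A^{1/2}+\tilde A)+o(1)N^2. \tag{11}$$

Now $MA\ge cM\tilde A-Mh^2N^2$ and $N\tilde A^{1/2}\le M^{-1/2}N^2+M^{1/2}\tilde A$. Hence

$$\langle f,Lf\rangle\ge\mathcal E(f)+cM\tilde A-\sum_kV_k|\nabla\bar\ell_k|^2-o(1)N^2. \tag{12}$$

Since $W\le C\tilde A$, inequality (7) holds with $Q=\langle f,Lf\rangle$.

**Eigenvalues and eigenvectors.** For fixed $f\in\mathcal D$ we have $\ell_\alpha=p_k$ on $I_k$, and $r_i=O(h^3)$ by (8). So $A+\tilde A=O(h^2)$, and (11) gives $\langle f,Lf\rangle\to q(f)$. By polarization and min–max, $\limsup\lambda_j\le\nu_j$.

Take orthonormal eigenvectors for $\lambda_1,\dots,\lambda_j$, along a subsequence realizing $\liminf\lambda_j$. By Lemma 2, a further subsequence converges to orthonormal $f_1,\dots,f_j\in\mathcal V$. Applying the lemma to each fixed linear combination shows that $q\le\liminf\lambda_j$ on the unit sphere of their span. Therefore $\lambda_j\to\nu_j$.

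The same lemma gives $q(f_i)\le\nu_i$. By orthogonality and induction on $i$, each $f_i$ is an eigenfunction for $\nu_i$. The first $m+1$ span $\mathcal A$, so $\varepsilon\to0$. ∎

## D Upper bound on the spectrum

*Proof of Theorem 2.* For $\zeta\in C_c^\infty(\Omega)$, we have $K(\zeta^2v)=0$ for every $v$ once $h$ is small. Expanding the energy gives the IMS localization formula (Cycon et al., 1987),

$$\mathcal E(\zeta v)=\langle Lv,\zeta^2v\rangle+\frac12\iint w(x,y)\,v(x)v(y)\,(\zeta(x)-\zeta(y))^2\,d\mu\,d\mu. \tag{13}$$

The last term is a quadratic form in $v$ that is bounded uniformly in $h$.

Let $v$ be one of the first $m+1$ unit eigenvectors, with eigenvalue $\lambda$. Because $\varepsilon\to0$, every subsequence has a further subsequence along which $v$ converges to a nonzero $\ell\in\mathcal A$. Choose $\varphi\in C_c^\infty(\Omega)$ with $\int\ell\varphi\ne0$, and take $\zeta=1$ near its support. Then

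$$\lambda\langle v,\varphi\rangle=\mathcal E(\zeta v,\varphi).$$

By (13) and Cauchy–Schwarz, $|\lambda|\le C(1+|\lambda|)^{1/2}$. So $\lambda$ and $\mathcal E(\zeta v)$ are bounded. By Lemma 1(a), the right side tends to $\int\nabla\ell\cdot\nabla\varphi=0$. Thus $\lambda\to0$.

It follows that $\|LP\ell\|\to0$ for each $\ell\in\mathcal A$. For every $\zeta\in C_c^\infty(\Omega)$, (13) now gives

$$\mathcal E(\zeta P\ell)\to\int\ell^2|\nabla\zeta|^2=\int|\nabla(\zeta\ell)|^2.$$

Together with Lemma 1(a), this yields

$$\mathcal E\big(\zeta(P\ell-\ell)\big)\to0. \tag{14}$$

Fix smooth functions $\chi_k$ equal to one near $\Gamma_k$ and zero near the other components. Write $f\in\mathcal D$ as $\varphi+\sum_k\chi_kp_k$, with $\varphi\in C_c^\infty(\Omega)$. Define

$$\tilde f=\varphi+\sum_k\chi_k\,Pp_k.$$

Then $\tilde f\to f$, and $\mathcal E(\zeta(\tilde f-f))\to0$ by (14). In particular, $\langle\tilde f,L\varphi\rangle\to-\int f\Delta\varphi$.

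For small $h$, the operator $K$ commutes with multiplication by $\chi_k$. With $v=Pp_k$, this gives

$$\langle\tilde f,L(\chi_kv)\rangle=\langle\chi_k\tilde f,Lv\rangle+\big[\mathcal E(\tilde f,\chi_kv)-\mathcal E(\chi_k\tilde f,v)\big].$$

The first term tends to zero. The bracket equals $\iint w(x,y)\tilde f(x)v(y)(\chi_k(x)-\chi_k(y))\,d\mu\,d\mu$, which involves only a fixed compact subset of $\Omega$. We may therefore multiply $\tilde f$ and $v$ by an interior cutoff and apply (14). The bracket converges to

$$\int\nabla\chi_k\cdot(p_k\nabla f-f\nabla p_k)=-\int f\Delta(\chi_kp_k).$$

Summing gives $\langle\tilde f,L\tilde f\rangle\to q(f)$. The map $f\mapsto\tilde f$ is linear, so min–max gives $\limsup\lambda_j\le\nu_j$. Since $\lambda_1\to0$, we also have $\nu_1\ge0$. ∎

## E Lower bound on the cost

*Proof of Theorem 3.* Put $v_a=Pu_a$ and

$$t=\frac{u_1+e_1}{1+e_0},\qquad \delta=v_1-tv_0,\qquad F=2tv_1-t^2v_0.$$

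The functions $t$ are uniformly bounded and uniformly Lipschitz, and they converge uniformly to $u_1$. Consequently

$$F\to u_1^2,\qquad \|\delta\|\to0,\qquad \|\delta\|_U\le C\tau,\qquad \|v_0\|_U\le C(\tau+h^{1/2}).$$

Theorem 2 gives $\|Lv_a\|\to0$.

**A commutator identity.** For an operator $B$, let $B^{(0)}=B$ and $B^{(j+1)}=tB^{(j)}-B^{(j)}t$. Expanding both sides and using the symmetry of $L$ gives

$$\begin{aligned}\langle F,LF\rangle={}&-2\langle\delta,L^{(2)}\delta\rangle+\tfrac43\langle\delta,L^{(3)}v_0\rangle+\tfrac16\langle v_0,L^{(4)}v_0\rangle\\&+\langle4t^2v_1-\tfrac83t^3v_0,\ Lv_1\rangle+\langle t^4v_0-\tfrac43t^3v_1,\ Lv_0\rangle.\end{aligned} \tag{15}$$

To check (15), let $a$ and $b$ stand for the factors $t$ to the left and right of $L$. The coefficients of the pairs $(v_1,v_1)$, $(v_1,v_0)$ and $(v_0,v_0)$ agree because

$$\begin{aligned}4ab&=-2(a-b)^2+2a^2+2b^2,\\-2ab^2&=2b(a-b)^2+\tfrac23(a-b)^3-\tfrac23a^3-\tfrac43b^3,\\a^2b^2&=-2ab(a-b)^2-\tfrac12(a-b)^4+\tfrac12(a^4+b^4).\end{aligned}$$

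The second line of (15) tends to zero.

**Upper bound on the energy.** Suppose that $B$ couples only points at distance at most $Rh$. Choose $s=Ch>\operatorname{Lip}(t)Rh$ and split $\Omega$ into the sets $\{js\le t<(j+1)s\}$. Then $B$ is block tridiagonal.

Each of its two off-diagonal bands has norm at most $\|B\|$. Its commutator with $s\lfloor t/s\rfloor$ therefore has norm at most $2s\|B\|$. The remainder $t-s\lfloor t/s\rfloor$ is bounded by $s$, so $\|B^{(1)}\|\le4s\|B\|$. Commutation preserves the range of interaction and the support. Hence $\|B^{(j)}\|\le(Ch)^j\|B\|$.

Apply this separately to $K$ and $L_0$ in (15). We obtain

$$\begin{aligned}\langle F,LF\rangle&\le C\kappa\big(\|\delta\|_U+h\|v_0\|_U\big)^2+C\big(\|\delta\|+h\|v_0\|\big)^2+o(1)\\&\le C\kappa(\tau^2+h^3)+o(1).\end{aligned} \tag{16}$$

**Lower bound on the energy.** By (14) and the Lipschitz bound on $t$, the energy $\mathcal E(\zeta F)$ is bounded for every interior cutoff $\zeta$. So for $\varphi\in C_c^\infty(\Omega)$, Lemma 1(a) gives

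$$\langle F,L\varphi\rangle\to\int\nabla(u_1^2)\cdot\nabla\varphi=-2\int\varphi.$$

Since $\lambda_1\to0$, we have $\langle F+2\varphi,L(F+2\varphi)\rangle\ge-o(1)$. Therefore

$$\liminf\ \langle F,LF\rangle\ge4\sup_\varphi\Big(2\int\varphi-\int|\nabla\varphi|^2\Big).$$

The supremum is the torsional rigidity of $\Omega$, which is positive. Comparison with (16) proves the theorem. ∎

## F Sharpness of the cost

*Proof of Theorem 4(a).* We use the cells of Appendix B.

**A flow along the boundary.** Define alternating bilinear forms on $\mathcal A$ by

$$Z_\alpha(\ell',\ell)=\int_{S_\alpha}(\ell'L_0\ell-\ell L_0\ell').$$

They have norm $O(h^{m-1})$. We claim that $\sum_{\alpha\in I_k}Z_\alpha=0$.

Extend $w$ to $\mathbb R^m\times\mathbb R^m$ by the same formula. By the mean value property of affine functions, for small $h$,

$$\sum_{\alpha\in I_k}Z_\alpha(\ell',\ell)=\int_{x\notin H_k}\int_{y\in H_k}w(x,y)\big(\ell'(x)\ell(y)-\ell(x)\ell'(y)\big)\,dy\,dx.$$

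The integrand is antisymmetric, and its integral over $\mathbb R^m$ in either variable is zero. Its integral over the product of a bounded set and the complement of that set therefore vanishes. Either $H_k$ or its complement is bounded, which proves the claim.

By (5) with $p=1$, for all real numbers $a_\alpha$,

$$\Big\|\sum_\alpha a_\alpha Z_\alpha\Big\|\le Ch^{m-2}\sum_{\alpha\sim\beta}|a_\alpha-a_\beta|.$$

Apply the Hahn–Banach theorem to each coefficient. This gives alternating forms $J_{\alpha\beta}=-J_{\beta\alpha}$ with

$$\sum_{\beta\sim\alpha}J_{\alpha\beta}=-Z_\alpha,\qquad \|J_{\alpha\beta}\|\le Ch^{m-2}.$$

**A form with an exact null space.** For a function $g$ and an arbitrary affine family $(\ell_\alpha)$, put

$$Q(g,(\ell_\alpha))=\mathcal E(g)-\sum_\alpha\int_{S_\alpha}(2g-\ell_\alpha)L_0\ell_\alpha+\frac12\sum_{\alpha\sim\beta}J_{\alpha\beta}(\ell_\alpha,\ell_\beta)+MW,$$

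where $W$ is formed from $g$ and $(\ell_\alpha)$.

For $\ell\in\mathcal A$, the function $L_0\ell$ vanishes outside $\bigcup_\alpha S_\alpha$. Hence the derivative of $Q$ at the constant pair $(\ell,(\ell))$, in the direction $(g,(\ell_\alpha))$, is

$$\sum_\alpha\Big(Z_\alpha(\ell_\alpha,\ell)+\sum_{\beta\sim\alpha}J_{\alpha\beta}(\ell_\alpha,\ell)\Big)=0.$$

So adding a constant pair leaves $Q$ unchanged.

Since $J_{\alpha\beta}(\ell_\alpha,\ell_\beta)=J_{\alpha\beta}(\ell_\alpha,\ell_\beta-\ell_\alpha)$, the flow term is $O(NW^{1/2})$. So is $\sum_\alpha\int_{S_\alpha}(g-\ell_\alpha)L_0\ell_\alpha$. By (6) and Lemma 1(d),

$$Q=\mathcal E(g)+MW-\sum_kV_k|\nabla\bar\ell_k|^2+O(NW^{1/2})+o(1)N^2. \tag{17}$$

This implies (7) whenever $M\to\infty$.

We claim that for some fixed $M$ and all small $h$,

$$Q\ge c(\|g\|^2+N^2)\quad\text{whenever }g\perp\mathcal A. \tag{18}$$

Otherwise there are sequences with $M\to\infty$, $h\to0$, $g\perp\mathcal A$, $\|g\|^2+N^2=1$ and $Q\le o(1)$. Lemma 2 gives a limit $g_*\perp\mathcal A$ with $q(g_*)\le0$, so $g_*=0$. Then $\bar\ell_k\to0$ and $W\to0$, and (6) gives $N\to0$. This contradicts the normalization.

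Fix such an $M$. From (17) and the definition of $W$,

$$|Q-\mathcal E(g)|\le C(h^{-1}\|g\|^2+h^{-2}N^2). \tag{19}$$

**Exact recovery.** Let $g=f$, and let $\ell_\alpha$ be the least squares affine fit to $f$ on $S_\alpha$. Define $L$ by $\langle f,Lf\rangle=Q$. Then $L-L_0$ is a boundary correction.

Affine functions give constant pairs. By (18), $L\succeq0$, $\ker L=\mathcal A$ and $\lambda_{m+2}\ge c$. Inequality (4) gives $N^2\le Ch^{-3}\|f\|^2$, so (19) gives $\kappa\le Ch^{-3}$.

**Recovery with error $\varepsilon>0$.** In each cell choose orthonormal functions $\xi_{\alpha0},\dots,\xi_{\alpha m}$ supported there and orthogonal to $\mathcal A$. Let $\Pi$ be the projection onto the orthogonal complement of all these functions. Let $\gamma$ be $\varepsilon$ divided by the square root of the number of cells. Put

$$g=\Pi f,\qquad \ell_\alpha=\gamma^{-1}\sum_{a=0}^m\langle f,\xi_{\alpha a}\rangle u_a,$$

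and again define $\langle f,Lf\rangle=Q$. Here $N^2\asymp\varepsilon^{-2}\|f-\Pi f\|^2$.

The functions $y_a=u_a+\gamma\sum_\alpha\xi_{\alpha a}$ give constant pairs, so they are null vectors. They satisfy $\|y_a-u_a\|=\varepsilon$, and their span is a complement of $\mathcal A^\perp$. If $f\perp\mathcal A$, then $\Pi f\perp\mathcal A$, and (18) gives $\langle f,Lf\rangle\ge c\|f\|^2$. This proves positivity and the claims about the null space, the gap and the error.

The operator $\Pi L_0\Pi-L_0$ is supported in $\{\rho\le2h\}$, couples points at distance at most $9h$, and has norm $O(h^{-2})$. So $L-L_0$ is a boundary correction, and (19) gives $\kappa\le C\varepsilon^{-2}$. Choosing the cheaper of the two constructions proves (a). ∎

*Proof of Theorem 4(b).* Let $m=2$ and $f=Pu_a$, with the notation of Appendix C. Lemma 2 and (12) show that $N$ is bounded, $\tilde A\to0$, $W\to0$ and $\bar\ell_k\to u_a$.

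There are $O(1/h)$ adjacent pairs of cells. By Cauchy–Schwarz,

$$\sum_{\alpha\sim\beta}|\ell_\alpha-\ell_\beta|\le CW^{1/2}.$$

Hence $\max_\alpha|\ell_\alpha-u_a|\to0$. Averaging (9) over $x_i\in S_\alpha$ also gives

$$|\ell_\alpha(s_\alpha)-\ell_\beta(s_\alpha)|^2\le Ch^3\tilde A\quad(\alpha\sim\beta),\qquad \frac1n\sum_{j\in\mathcal C}\big(f(x_j)-\ell_{\alpha(j)}(x_j)\big)^2\le Ch^5\tilde A.$$

The second bound uses $j\in\mathcal N_i$ for every $x_i\in S_{\alpha(j)}$.

Set $e_a(s_\alpha)=\ell_\alpha(s_\alpha)-u_a(s_\alpha)$. These values tend to zero uniformly, and adjacent values differ by $o(h)$. They are therefore $o(1)$-Lipschitz on the net. By Lipschitz extension and truncation, they extend to a $1$-Lipschitz function $e_a$ tending to zero uniformly.

For $j\in\mathcal C$ we have $|(\ell_{\alpha(j)}-u_a-e_a)(x_j)|\le Ch$. Since $\mu(\mathcal C)=O(h)$, it follows that $\tau=O(h^{3/2})$. Theorem 3 gives the optimality claim. ∎
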